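# Optimal Rates for Collaborative Recommendation with Self-Selected Raters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential model of Biau, Cadre and Rouvière, the cosine-type nearest neighbor estimate predicts from $m$ ratings at the rate $n^{-1/(m+1)}$ when the raters of the item of interest are drawn uniformly among the users. We determine how far this result extends when they are drawn with unobserved weights that may depend on their ratings in any way. No estimate that ignores the order of the rows of the ratings matrix is then consistent for all laws. With ordered rows, the minimax risk is of exact order $n^{-1/(m-1+1/\gamma)}$, where $\gamma=\frac2\pi\arctan\sqrt q$ and $q$ is the smallest admissible response rate. If the ratings are also dated, $\gamma$ becomes $\frac2\pi\arcsin\sqrt q$ for $q<1/2$, and the original rate returns for $q>1/2$. When response rates are bounded on both sides, $\gamma$ is given by a ratio of elliptic integrals. A nearest neighbor estimate with signed weights attains these rates.

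## 1 Introduction

A recommendation system learns from the people who choose to give their opinion. Someone who loves or hates a film may rate it quickly, while someone indifferent may take years. The available ratings are therefore a biased sample of those we want to predict (Marlin et al. [11]).

Biau, Cadre and Rouvière [4] introduced a model in which users arrive one at a time and reveal their ratings gradually. In their main example [4, Examples 4.2 and 5.2], at each step and with probability $p$, the item of interest is rated by a user drawn uniformly among those who have not yet rated it. With four ratings from the new user, they obtain the rate $n^{-1/5}$. Their proofs rely on the choice of raters being independent of the ratings. We replace the uniform draw by a weighted one and ask for the best possible rate.

Existing corrections for self-selection in recommendation typically use known or estimable propensities (Schnabel et al. [17]) or a latent factor structure (Agarwal et al. [1]). Survey statisticians exploit the number of calls needed to obtain an answer. They do so through parametric models (Alho [2], Potthoff et al. [16]) or a stable odds ratio (Miao et al. [12]), and Greenshtein [8] studies consistency for nonparametric mixture models of nonresponse.

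The closest mathematical work concerns ill-posed linear functionals. For independent observations, Donoho and Liu [7] and Polyanskiy and Wu [15] reduce the minimax risk to a modulus of continuity. Polyanskiy et al. [14] and [15] evaluate such moduli by complex analysis, up to logarithms, in population recovery and species problems, and find an elbow at sampling fraction $1/2$. Brown and Grabovsky [5] obtain an arcsine exponent for the deterministic extrapolation of a completely monotone function from a bounded interval. We take from these works the idea of deriving both an estimate and a least favorable law from an extremal analytic function. Their results do not cover our problem, where the observation scheme is different and the rows are dependent, because users compete for the same draws. To our knowledge, the rates below are new.

Section 2 sets out the model, and Section 3 describes how long a user waits before rating. In Section 4 we show that consistency requires the order of the rows. Section 5 contains the matching lower and upper bounds, with examples. Auxiliary results are proved in Section 6.

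## 2 A model with self-selected raters

### 2.1 Ratings and masks

We keep the setting of [4]. Fix $s>1$. A user has ratings $\mathbf X\in[1,s]^d$ for $d$ items and $Y\in[1,s]$ for the item of interest. The new user reveals the items in a random set $M$, and $\mathbf X^\star$ is $\mathbf X$ with the other coordinates set to zero.

Database user $i$ arrives at time $i$. By time $n$ he has revealed the items in $M_i^{n+1-i}$. The sequences $(M_i^j)_{j\ge1}$ are independent copies of a nondecreasing sequence that reaches $\{1,\dots,d\}$ at a random index $n_0$. These sequences and $M$ are independent of each other and of all other variables. We write $\mathbf X_i^\star$ for $\mathbf X_i$ masked by $M$.

We assume that $|M|=m\ge3$ is constant and that $\mathbb En_0<\infty$. Both rate examples of [4] meet these conditions.

### 2.2 A weighted rating process

Each user has an unobserved weight $W\in(0,\infty)$. The triples $(\mathbf X_i,Y_i,W_i)$ are independent copies of the new user's triple $(\mathbf X,Y,W)$, and the dependence between $W$ and $(\mathbf X,Y)$ is unrestricted.

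Let $\mathcal R_t$ be the set of users who have rated the item of interest by time $t$. Call the other users in $\{1,\dots,t\}$ *pending*. Fix $p\in(0,1)$ and start from $\mathcal R_1=\{1\}$. At time $t\ge2$, with probability $p$, one element $i$ of $\{1,\dots,t\}\setminus\mathcal R_{t-1}$ is drawn with probability proportional to $W_i$ and added to $\mathcal R_{t-1}$. Otherwise $\mathcal R_t=\mathcal R_{t-1}$. For constant $W$, this is exactly [4, Example 4.2].

Multiplying all weights by a constant changes nothing, so we normalize them by

$$\mathbb EV=p,\qquad\text{where } V=\frac W{1+W}. \tag{2.1}$$

We will see that $V$ is the limiting fraction of raters among users of weight $W$. We call it the *response rate*.

### 2.3 The statistical problem

The target is $\eta(\mathbf x^\star)=\mathbb E[Y\mid\mathbf X^\star=\mathbf x^\star]$. Fix $0<q<p<q'\le1$ and $\lambda>0$. Let $\mathcal P$ be the set of laws of $(\mathbf X,Y,W)$ that satisfy (2.1) and the two conditions below.

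1. Almost surely, $q\le V\le q'$.
2. For each value of $M$, $\eta(\mathbf X^\star)=\|\mathbf X^\star\|\,\varphi_M(\mathbf X^\star/\|\mathbf X^\star\|)$, with $\varphi_M$ $\lambda$-Lipschitz.

The second condition is assumption (F) of [4] together with the Lipschitz condition of [4] between vectors with the same null components, which is the only case used there. The first says that $W\in I=[\theta,\theta']$, where

$$\theta=\frac q{1-q},\qquad\theta'=\frac{q'}{1-q'},$$

and $I=[\theta,\infty)$ if $q'=1$.

We consider two observation schemes.

- **(O) Ordered rows.** We observe $\mathcal R_n$, the $Y_i$ for $i\in\mathcal R_n$, and the revealed coordinates of $\mathbf X_1,\dots,\mathbf X_n$, with their indices.
- **(D) Dated ratings.** We also observe $D_i=\min\{t:i\in\mathcal R_t\}$ for $i\in\mathcal R_n$.

The letters $c,C$ denote positive constants that depend neither on $n$ nor on the law in $\mathcal P$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$, uniformly over $\mathcal P$.

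## 3 The rating delays

We realize the draws with exponential clocks, as in Athreya and Karlin [3]. Give each user a delay $T_i$ which, conditionally on his other attributes, is exponential with rate $W_i$. Let $\varepsilon_2,\varepsilon_3,\dots$ be independent Bernoulli($p$) coins, and put $\Gamma_1=0$.

At time $t\ge2$, user $t$ receives the deadline $\Gamma_{t-1}+T_t$. If $\varepsilon_t=1$, the pending user with the smallest deadline rates the item, and $\Gamma_t$ is set to that deadline. If $\varepsilon_t=0$, then $\Gamma_t=\Gamma_{t-1}$. By lack of memory, this produces the process of Section 2.2. For $2\le i\le t$,

$$i\in\mathcal R_t\iff T_i\le\Gamma_t-\Gamma_{i-1},\qquad\text{and then}\quad T_i=\Gamma_{D_i}-\Gamma_{i-1}. \tag{3.1}$$

On the scale of $\Gamma$, the pending users form an age-dependent branching process, and (2.1) says that its Malthusian parameter is 1 (Harris [10]). We need a quantitative growth estimate that is uniform over $\mathcal P$.

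**Proposition 3.1.** *Let $\alpha\in(0,1/2)$ and $\delta_i=n^\alpha/\sqrt i$. With overwhelming probability,*

$$|\Gamma_t-\Gamma_{i-1}-\log(t/i)|\le\delta_i\qquad\text{for all }2\le i\le t\le n. \tag{3.2}$$

**Proof of Proposition 3.1.** Given the weights, the coins and the past, $\Gamma_t-\Gamma_{t-1}$ is zero or exponential with rate at least $\theta(t-|\mathcal R_{t-1}|)$. With overwhelming probability, $t-|\mathcal R_{t-1}|\ge ct/\log^2n$ for all $t\le n$, by Hoeffding's inequality, and none of these exponential variables exceeds $\log^2n$ times its mean. In that case $\Gamma_n\le C\log^5n$.

Put $\alpha'=\alpha/3$ and

$$A(x)=|\{t\ge1:\Gamma_t\le x\}|,\qquad J(x)=\int_0^xA(y)\,dy.$$

By Lemma 6.1, Markov's inequality and a union bound, with overwhelming probability

$$|A(x)-J(x)|\le n^{\alpha'}A(x)^{1/2+\alpha'}$$

at every point of the grid $n^{-1}\mathbb Z\cap[0,C\log^5n+1]$.

Fix $t\le n$. If $\Gamma_t>0$, use the last grid point strictly below $\Gamma_t$. Since $A<t$ on $[0,\Gamma_t)$, we get $J(\Gamma_t)\le t+n^{2\alpha'}\sqrt t+1$. This bound is trivial if $\Gamma_t=0$.

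Next, let $a\ge t$ be the value of $A$ at the first grid point not below $\Gamma_t$. Then

$$J(\Gamma_t)\ge a\big(1-n^{-1}-n^{\alpha'}a^{\alpha'-1/2}\big)_+\ge t-1-n^{2\alpha'}\sqrt t,$$

because the middle expression is nondecreasing in $a$. Thus $e_t=J(\Gamma_t)-t$ satisfies $|e_t|\le2n^{2\alpha'}\sqrt t$.

Finally, $J(\Gamma_j)-J(\Gamma_{j-1})=(j-1)(\Gamma_j-\Gamma_{j-1})$. Summation by parts gives

$$\Gamma_t-\Gamma_{i-1}=\sum_{j=i}^t\frac{1+e_j-e_{j-1}}{j-1}=\log\frac ti+O\Big(\frac{n^{2\alpha'}}{\sqrt i}\Big).\qquad\square$$

We now couple the database with an independent sample. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics on $[0,1]$, independent of everything else. Put

$$\tau_i=-\log U_{(i)},\qquad t_i=\log(n/i),\qquad i_0=\lceil2n^{2\alpha}\rceil.$$

Note that $\delta_i\le1$ for $i\ge i_0/2$. Let $\mathcal E$ be the event that (3.2) holds and that $|\tau_i-t_i|\le\delta_i$ for all $i\ge i_0$. By Proposition 3.1 and the binomial Chernoff bound, $\mathcal E$ has overwhelming probability. We shall use two facts.

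**Fact 3.1.** *On $\mathcal E$, for $i\ge i_0$, the indicators $\mathbf 1_{\{i\in\mathcal R_n\}}$ and $\mathbf 1_{\{T_i\le\tau_i\}}$ agree unless $|T_i-t_i|\le\delta_i$. Both vanish if $T_i>t_i+1$.*

**Fact 3.2.** *After an independent uniform permutation of the indices, the vectors $(\mathbf X_i,Y_i,W_i,T_i,\tau_i)$ are independent copies of $(\mathbf X,Y,W,T,\tau)$, where $\tau$ is standard exponential and independent of the rest.*

The density of $T$ at $t$ is at most $1/t$, so the two indicators differ for $o(n)$ users on average. Moreover $\mathbb P(T\le\tau\mid W)=V$. Hence, for any bounded attribute $\psi_i$ of user $i$ drawn before his delay,

$$\frac1n\sum_{i\in\mathcal R_n}\psi_i\to\mathbb E[V\psi]\quad\text{in probability}. \tag{3.3}$$

This justifies the name of response rate.

## 4 Consistency

In this section only, $d=m$ and all masks equal $\{1,\dots,d\}$. An estimate is *symmetric* if it depends on the database only through the multiset of rows $(\mathbf X_i,Y_i\mathbf 1_{\{i\in\mathcal R_n\}})$.

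**Theorem 4.1.** *There is $c>0$ such that, for every sequence $(\eta_n)$ of symmetric estimates, some law in $\mathcal P$ satisfies*

$$\limsup_{n\to\infty}\mathbb E|\eta_n(\mathbf X^\star)-\eta(\mathbf X^\star)|\ge c.$$

*This law can be chosen so that $\varphi_M$ is constant and ties between similarities have probability zero.*

In the absence of ties, the estimate of [4] is symmetric for every choice of the number of neighbors. The weights also leave the law of $|\mathcal R_n|$ unchanged. So the independence between $\mathcal R_n$ and the ratings cannot be dropped from [4, Theorem 4.1], however close $q$ and $q'$ are to $p$.

**Proof of Theorem 4.1.** Let $\mathbf X$ be independent of $(Y,W)$, with the uniform law $\mu$ on $\{\mathbf x\in[1,s]^d:\|\mathbf x\|=\sqrt d(1+s)/2\}$. Then $\eta=\mathbb EY$ and $\varphi_M$ is constant.

Put $\epsilon=\frac12\min(p-q,q'-p)$, and let $V=p\pm\epsilon$ with equal probabilities. Define $\phi(p-\epsilon)=p+\epsilon$ and $\phi(p+\epsilon)=-(p-\epsilon)$, so that

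$$\mathbb E[V\phi(V)]=0,\qquad\mathbb E\phi(V)=\epsilon.$$

Declare each user *plain* with probability $1/2$, independently of $V$. For $u\in[0,1]$ and $\sigma=\pm1$, let $Y\in\{1,s\}$ equal $s$ with probability $u$ for a plain user, and with probability $(1+\sigma\phi(V))/2$ otherwise. Then

$$\mathbb EY=1+(s-1)\Big(\frac u2+\frac14+\frac{\sigma\epsilon}4\Big).$$

Let $N_n$ count the raters with $Y_i=s$. The pair $(|\mathcal R_n|,N_n)$ is sufficient for $(u,\sigma)$ in the multiset of rows. By (3.3), $N_n/|\mathcal R_n|\to u/2+1/4$ in probability.

Give $u$ the uniform prior. Condition on the weights, on $\mathcal R_n$ and on the set of plain users, whose joint law does not depend on $(u,\sigma)$. Let $r_n$ be the number of plain raters. Their contribution to $N_n$ is uniform on $\{0,\dots,r_n\}$ and independent of the contribution $N_n^\sigma$ of the others. By (3.3), $r_n/n\to p/2$ and $N_n^\sigma/n\to p/4$ for both signs. The total variation distance between the mixtures for $\sigma=1$ and $\sigma=-1$ is therefore at most

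$$\mathbb E\min\Big(1,\frac{|N_n^+-N_n^-|}{r_n+1}\Big)\to0.$$

Now guess $\sigma$ by the sign of $\int\eta_n\,d\mu-1-(s-1)N_n/|\mathcal R_n|$. With $\sigma$ uniform, the guess is wrong with probability tending to $1/2$. Outside an event of vanishing probability, a wrong guess implies

$$\Big|\int\eta_n\,d\mu-\mathbb EY\Big|\ge\frac{(s-1)\epsilon}8.$$

By the reverse Fatou lemma, for some fixed $(u,\sigma)$ the probability of this inequality has upper limit at least $1/2$. The theorem follows with $c=(s-1)\epsilon/16$. $\square$

## 5 Rates of convergence

The observation scheme enters through the number

$$b=\frac12\ \text{ in scheme (O)},\qquad b=\frac{1-\theta}2\ \text{ in scheme (D)}.$$

If $b<0$, put $\gamma=1/2$. If $b>0$, put $\kappa=(\theta+b)/(\theta'+b)\in[0,1)$ and

$$\Phi(\zeta)=\int_0^\zeta\frac{dy}{\sqrt{(1-y^2)(1-\kappa^2y^2)}},\qquad\gamma=\frac12\left(1-\frac{\Phi\big(b/(\theta+b)\big)}{\Phi(1)}\right)\in\Big(0,\frac12\Big). \tag{5.1}$$

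Geometrically, $2\gamma$ is the harmonic measure, seen from $0$, of the line $\operatorname{Re}z=-b$ in the slit half-plane $\{\operatorname{Re}z>-b\}\setminus I$.

**Theorem 5.1.** *There is $\lambda_0=\lambda_0(d,s)$ with the following property. Let $\lambda\ge\lambda_0$, and consider scheme (O), or scheme (D) with $q\ne1/2$. Then, for all large $n$,*

$$c\,n^{-\frac1{m-1+1/\gamma}}\le\inf_{\eta_n}\sup_{\mathcal P}\mathbb E|\eta_n(\mathbf X^\star)-\eta(\mathbf X^\star)|\le C\,n^{-\frac1{m-1+1/\gamma}},$$

*where the infimum is over all estimates. The upper bound holds for every $\lambda>0$.*

The term $m-1$ is the dimension of the sphere, as in [4]. The effect of self-selection is that $k$ neighbors give accuracy $k^{-\gamma}$ instead of $k^{-1/2}$. In the excluded case, scheme (D) with $q=1/2$, the risk is $n^{-1/(m+1)+o(1)}$. This follows because $\mathcal P$ decreases with $q$ and $\gamma\to1/2$ as $q\uparrow1/2$.

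**Example 5.1.** Suppose that only the lower bound $V\ge q$ is imposed. Then $\kappa=0$ and $\Phi=\arcsin$. The ratio $b/(\theta+b)$ equals $(1-q)/(1+q)$ in scheme (O) and $1-2q$ in scheme (D). Hence

$$\gamma_{\rm O}=\frac2\pi\arctan\sqrt q,\qquad\gamma_{\rm D}=\frac2\pi\arcsin\sqrt{\min(q,1/2)}.$$

With the masks of [4, Example 5.2], where $m=4$, the rate $n^{-1/5}$ is replaced by the following optimal rates (decimal exponents are rounded).

| $q$ | $1/10$ | $1/4$ | $1/3$ | $3/4$ |
|---|---|---|---|---|
| Ordered rows | $n^{-0.123}$ | $n^{-0.157}$ | $n^{-1/6}$ | $n^{-0.192}$ |
| Dated ratings | $n^{-0.127}$ | $n^{-1/6}$ | $n^{-0.180}$ | $n^{-1/5}$ |

**Example 5.2.** Suppose that selection is very weak, with $q=p-\epsilon$ and $q'=p+\epsilon$, and consider scheme (O). As $\epsilon\to0$, we have $\Phi(1)=\frac12\log(1/\epsilon)+O(1)$ and $\Phi(b/(\theta+b))\to\frac12\log(1/p)$. Therefore

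$$\frac12-\gamma_{\rm O}\sim\frac{\log(1/p)}{2\log(1/\epsilon)}.$$

Without dates, allowing any amount of self-selection costs a power of $n$. The loss in the exponent vanishes only logarithmically in $\epsilon$.

We next define the estimate. From now on,

$$h=n^{-\frac1{m-1+1/\gamma}},\qquad k=\lceil h^{-1/\gamma}\rceil,\qquad B=h\sqrt k,$$

and $\alpha$ is chosen so that $n^{3\alpha}=1/h$. Note that $k/n\asymp h^{m-1}\le h^2$.

Among the users who have revealed all of $M$, *whether or not they belong to $\mathcal R_n$*, let $\widehat{\mathcal N}$ be the $k$ users with the largest $\cos(\mathbf X^\star,\mathbf X_i^\star)$. Ties are broken by independent uniform marks. Let $w$ be the function of Lemma 6.3. For $i\in\mathcal R_n$, put

$$\hat\xi_i=w(\log(n/i))\ \text{ in scheme (O)},\qquad\hat\xi_i=w(\log(D_i/i))\ \text{ in scheme (D)},$$

and put $\hat\xi_i=0$ for $i\notin\mathcal R_n$. The estimate $\hat\eta_n(\mathbf X^\star)$ is the projection on $[1,s]$ of

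$$\frac{\|\mathbf X^\star\|}k\sum_{i\in\widehat{\mathcal N}}\hat\xi_i\,\frac{Y_i}{\|\mathbf X_i^\star\|}.$$

It is set to 1 if fewer than $k$ users are eligible. It uses $q$ and $q'$, but it does not estimate the individual weights.

**Proof of the upper bound in Theorem 5.1.** Condition on $M$. Let $\mathbf Z$ and $\mathbf Z_i$ be the directions of $\mathbf X^\star$ and $\mathbf X_i^\star$, and let $\mathcal N$ index the $k$ nearest neighbors of $\mathbf Z$ among all of $\mathbf Z_1,\dots,\mathbf Z_n$.

Each index belongs to $\mathcal N$ with probability $k/n$, independently of the database masks. The expected number of users who have not revealed $M$ is at most $\mathbb En_0$. So, outside an event of probability

$$(i_0+\mathbb En_0)k/n+\mathbb P(\mathcal E^c)=o(h),$$

the event $\mathcal E$ holds, $\widehat{\mathcal N}=\mathcal N$, and $\mathcal N$ has no index below $i_0$. The loss is bounded, so we may disregard the exceptional event.

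Put $\xi_i=w(\tau_i)\mathbf 1_{\{T_i\le\tau_i\}}$ in scheme (O) and $\xi_i=w(T_i)\mathbf 1_{\{T_i\le\tau_i\}}$ in scheme (D). Permute the indices as in Fact 3.2, and condition on the directions and marks. By Lemma 6.3, the variables $\xi_iY_i/\|\mathbf X_i^\star\|$ are then independent, with means $\varphi_M(\mathbf Z_i)+O(h)$ and variances $O(B^2)$. With Lemma 6.5, this gives

$$\mathbb E\Big|\frac1k\sum_{i\in\mathcal N}\xi_i\frac{Y_i}{\|\mathbf X_i^\star\|}-\varphi_M(\mathbf Z)\Big|\le C\Big\{h+\frac B{\sqrt k}+\Big(\frac kn\Big)^{1/(m-1)}\Big\}\le Ch.$$

We return to the original indices and replace $\xi_i$ by $\hat\xi_i$. Work on $\mathcal E$, with $i\ge i_0$. Both variables vanish unless $T_i\le t_i+1$. By (3.1) and (3.2), the arguments of $w$ that occur are within $\delta_i$ of $t_i$ in scheme (O), and within $\delta_i$ of $T_i$ in scheme (D). On these ranges, Lemma 6.3 bounds $|w|+|w'|$ by $CB\sqrt{n/i}\,e^{\theta T_i/2}$. Fact 3.1 then yields

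$$|\hat\xi_i-\xi_i|\le CB\sqrt{n/i}\;e^{\theta T_i/2}\big(\delta_i+\mathbf 1_{\{|T_i-t_i|\le\delta_i\}}\big).$$

For $W\ge\theta$, the function $e^{\theta t/2}We^{-Wt}$ is at most $1/t$ and has integral at most 2. Given all ratings, weights and marks, the right-hand side therefore has expectation at most $CB\sqrt{n/i}\,(\delta_i+\min(1,\delta_i/t_i))$. Since $t_i\ge(n-i)/n$,

$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}k\sum_{i\in\mathcal N,\,i\ge i_0}|\hat\xi_i-\xi_i|\Big]\le\frac{CBn^\alpha}{\sqrt n}\Big(1+\sum_{i<n}\frac n{i(n-i)}\Big)\le Ch^2n^\alpha\log n=o(h).$$

As $\|\mathbf X^\star\|\le s\sqrt m$, the upper bound follows. $\square$

**Proof of the lower bound in Theorem 5.1.**

*Step 1: the family of laws.* Let $\mathcal U=(h\mathbb Z\cap[0,1])^{m-1}$ and $N=|\mathcal U|$, so that $N\ge h^{1-m}\ge n/k$. For $u\in\mathcal U$, define $\mathbf x(u)\in[1,s]^d$ by

$$x_j(u)=\sqrt s\,\exp\Big(\frac{\log s}{2m}\sum_{l=1}^{m-1}u_l(j/d)^l\Big).$$

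A polynomial of degree less than $m$ that takes the same value at $m$ points is constant. So, for any mask of size $m$, the logarithms of the ratios of the revealed coordinates form an injective linear function of $u$. It follows that $u$ is a Lipschitz function of the direction of the masked vector, with a constant depending only on $d$ and $s$.

Each user receives a location $u$, uniform on $\mathcal U$, and the ratings $\mathbf X=\mathbf x(u)$. His rating of the item of interest is $Y=\frac{s+1}2+\frac{s-1}2S$, with $S\in\{-1,1\}$. Take $\nu,\chi,f,g$ from Lemma 6.4, and fix small constants $a,\beta>0$ and signs $\sigma\in\{-1,1\}^{\mathcal U}$. Independently of his location, a user is of one of three kinds.

- With probability $a$ he is *active*: $W\sim\nu$ and $\mathbb E[S\mid u,W]=\beta\sigma_u\chi(W)$.
- With probability $a$ he is *slow*: $W=\theta$ and $S$ is a fair sign.
- Otherwise, $W$ equals a constant chosen to ensure (2.1), and $S$ is a fair sign.

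Since $q<p<q'$, the last constant lies in $I$ when $a$ is small. For every mask, the regression function at location $u$ is

$$\frac{s+1}2+\frac{s-1}2\,a\beta\sigma_u\int\chi\,d\nu.$$

Here $\int\chi\,d\nu\asymp h$, and distinct locations are at least $h$ apart. For small $\beta$, this function is thus 1-Lipschitz in $u$. Hence $\varphi_M$ is $\lambda_0(d,s)$-Lipschitz on its support, and it extends to the sphere with the same constant. All these laws belong to $\mathcal P$.

*Step 2: reduction to one location.* We reveal all kinds, locations and masks to the statistician. Let $P_\sigma$ be the law of the enlarged data. Assouad's argument (Tsybakov [18, Chapter 2]) bounds the minimax risk from below by

$$c\beta h\,\big(1-\max\mathrm{TV}(P_\sigma,P_{\sigma'})\big),$$

where the maximum is over pairs differing at one location.

Fix a location $u$. Let $P_0$ be the law obtained by setting $\sigma_u=0$, and let $\mathcal I$ be the set of active users at $u$. Thus $\mathbb P(i\in\mathcal I)=a/N$. By Pinsker's inequality, it suffices to prove

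$$\mathrm{KL}(P_\sigma,P_0)\le C\beta^2+o(1), \tag{5.2}$$

with $C$ independent of $\beta$, and then take $\beta$ small.

Everything except the signs $(S_i)_{i\in\mathcal I\cap\mathcal R_n}$ has the same law under $P_\sigma$ and $P_0$. Under $P_0$, these signs are conditionally independent and fair. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule and Jensen's inequality give

$$\mathrm{KL}(P_\sigma,P_0)\le\sum_{i=1}^n\mathbb E\Big[\mathbf 1_{\{i\in\mathcal I\cap\mathcal R_n\}}\,\mathbb E[S_i\mid\mathcal G_i]^2\Big] \tag{5.3}$$

for any $\sigma$-fields $\mathcal G_i$ containing all the data except $S_i$. The indices $i<i_0$ and the event $\mathcal E^c$ contribute at most $i_0/N+n\mathbb P(\mathcal E^c)=o(1)$.

*Step 3: dated ratings.* Include all coins and all delays in $\mathcal G_i$. For $i\in\mathcal I$, Bayes' formula gives

$$\mathbb E[S_i\mid\mathcal G_i]=\beta\sigma_u\,g(T_i)/f(T_i).$$

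By Fact 3.1, on $\mathcal E$ a rater $i\ge i_0$ satisfies $i\le ne^{1-T_i}$. So (5.3) is at most

$$\frac{C\beta^2n}N\int_0^\infty\frac{g(t)^2}{f(t)}e^{-t}dt+o(1)\le\frac{C\beta^2n}N\int_0^\infty g(t)^2e^{-(1-\theta)t}dt+o(1).$$

Since $1-\theta=2b$, Lemma 6.4 bounds the last integral by $C/k$. This proves (5.2).

*Step 4: ordered rows.* We can no longer afford to reveal $T_i$, and the responses of other users carry information about it. We control this information by hiding user $i$ among the slow users.

Fix $i\ge i_0$, and let $H$ be the set of slow users pending after time $i-1$. On $\mathcal E$, every slow user $j\in[i/2,i-1]$ with $T_j>2$ belongs to $H$. By Chernoff's bound, $|H|\ge ci$ with overwhelming probability. We restrict to this event, at a total cost of $o(1)$ in (5.3).

Let $\mathcal F$ be generated by the coins, kinds, locations and masks, the signs other than $S_i$, the history $(\Gamma_t,\mathcal R_t)_{t<i}$, and the delays of the users outside $H\cup\{i\}$. For $j\in H\cup\{i\}$, define the residual delay

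$$T_j'=\Gamma_{j-1}+T_j-\Gamma_{i-1}.$$

Given $\mathcal F$, on $\{i\in\mathcal I\}$, these variables are independent. By lack of memory, $T_j'$ has density $f_0(t)=\theta e^{-\theta t}$ for $j\in H$, while $T_i'=T_i$ has density $f$.

Let $\mathcal G_i$ be generated by $\mathcal F$, by $\mathcal R_n$, and by the *unordered* set of residual delays. Permuting these delays does not change the clock or the responses of users outside $H\cup\{i\}$. Therefore $t^*=\Gamma_n-\Gamma_{i-1}$ is determined by $\mathcal F$ and the unordered set. A user $j\in H\cup\{i\}$ is a rater exactly when $T_j'\le t^*$.

An assignment of the residual delays to users has likelihood proportional to $f/f_0$ at the value assigned to $i$. If $i\in\mathcal R_n$, each value not exceeding $t^*$ is assigned to $i$ by the same number of assignments compatible with $\mathcal R_n$. Consequently, on $\{i\in\mathcal I\cap\mathcal R_n\}$,

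$$\mathbb E[S_i\mid\mathcal G_i]=\beta\sigma_u\mu_i,\qquad\mu_i=\frac{\widehat G(t^*)}{\widehat F(t^*)},$$

where

$$\widehat G(x)=\frac1{|H|}\sum_{j\in H\cup\{i\}}\frac g{f_0}(T_j')\mathbf 1_{\{T_j'\le x\}}$$

and $\widehat F$ is defined likewise with $f$ in place of $g$.

Put $G(x)=\int_0^xg$, $F(x)=\int_0^xf$ and $\Delta_i=\|\widehat G-G\|_\infty+\|\widehat F-F\|_\infty$. Since $|g|\le f\le Cf_0$, the summands are bounded, and the term $j=i$ contributes $O(1/|H|)$. For the other terms, symmetrize with random signs, sort the $T_j'$, and apply Doob's $L_2$ maximal inequality. This gives

$$\mathbb E[\Delta_i^2\mid\mathcal F]\le C/|H|\le C/i.$$

If $t^*\le1$, then $|\mu_i|\le\sup_{[0,1]}|g/f|\le C/\sqrt k$ by Lemma 6.4. If $t^*>1$, then $F(t^*)\ge1-e^{-\theta}$. In that case we use $|\mu_i|\le1$ and the identity

$$\mu_iF(t^*)=\widehat G(t^*)+\mu_i\big(F(t^*)-\widehat F(t^*)\big)$$

to get $|\mu_i|\le C(|G(t^*)|+\Delta_i)$.

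On $\mathcal E$ we have $t^*\le t_i+1$. Writing $\bar G(x)=\int_0^x|g|$, we conclude that (5.3) is at most

$$\frac{C\beta^2}N\Big(\frac nk+\sum_{i=1}^n\bar G(t_i+1)^2+\log n\Big)+o(1).$$

The function $\bar G$ is nondecreasing, and $\bar G(t)e^{-t/2}$ is the convolution of $|g(t)|e^{-t/2}$ with $e^{-t/2}$. Young's inequality and Lemma 6.4, with $b=1/2$, yield

$$\sum_{i=1}^n\bar G(t_i+1)^2\le en\int_0^\infty\bar G(t)^2e^{-t}dt\le4en\int_0^\infty g(t)^2e^{-t}dt\le\frac{Cn}k.$$

This proves (5.2) in scheme (O). $\square$

## 6 Technical lemmas

Recall that $A(x)=|\{t\ge1:\Gamma_t\le x\}|$ and $J(x)=\int_0^xA$. Convolutions are taken on $[0,\infty)$.

**Lemma 6.1.** *Almost surely, $A$ is finite everywhere. For every $\alpha'>0$ and $r\ge1$ there is $C$ such that, for all $x\ge0$,*

$$\Big\|\frac{A(x)-J(x)}{A(x)^{1/2+\alpha'}}\Big\|_{L_r}\le C(1+x).$$

**Proof of Lemma 6.1.** Let $f_T(t)=\mathbb E[We^{-Wt}]$ be the density of $T$, and $F_T$ its distribution function. If $\Gamma_t$ had a finite limit, the delays of the raters would tend to zero by (3.1). The law of large numbers would then give $p\le F_T(\delta)$ for all $\delta>0$, which is impossible. So $A$ is finite.

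Put $\rho=pA-f_T*A$. If $A(x)=j$, the users $i\ge2$ with $\Gamma_{i-1}\le x$ are $2,\dots,j+1$. Those with deadline at most $x$ form the set $\mathcal R_j\setminus\{1\}$. On this event,

$$\rho(x)=\Big(pj-\sum_{t=2}^j\varepsilon_t\Big)+\sum_{i=2}^{j+1}\Big(\mathbf 1_{\{\Gamma_{i-1}+T_i\le x\}}-F_T(x-\Gamma_{i-1})\Big).$$

For deterministic $j$, the last sum is a martingale with bounded increments, because $T_i$ is independent of the coins and the earlier delays. By the Azuma–Hoeffding inequality, the right-hand side has $r$th absolute moment at most $Cj^{r/2}$. Thus $\Xi(x)=|\rho(x)|/A(x)^{1/2+\alpha'}$ satisfies

$$\mathbb E\,\Xi(x)^r\le C\sum_{j\ge1}j^{-r\alpha'}\le C$$

for $r>1/\alpha'$, which we may assume.

Let $K(t)=p^{-1}\mathbb E[VWe^{-Wt}]$, a probability density by (2.1). Since $V(1+W)=W$, we have $pK(t)+p\int_t^\infty K=f_T(t)$. Convolving this identity with $A$ gives the renewal equation

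$$A-J=\rho/p+K*(A-J).$$

Hence $A-J=p^{-1}\,\mathsf U*\rho$, where $\mathsf U=\sum_{j\ge0}K^{*j}$ is the renewal measure.

By (2.1), the event $\{1-V\ge(1-p)/2\}$ has probability at least $(1-p)/2$, and $W\le2/(1-p)$ on it. As $V\ge q$, we obtain $\int_1^\infty K=p^{-1}\mathbb E[Ve^{-W}]\ge c$. It follows that $\mathsf U([0,x])\le C(1+x)$. Since $A$ is nondecreasing,

$$\frac{|A(x)-J(x)|}{A(x)^{1/2+\alpha'}}\le\frac1p\int_{[0,x]}\Xi(x-y)\,\mathsf U(dy).$$

Minkowski's inequality ends the proof. $\square$

In the next three lemmas, $\mathbb H=\{\operatorname{Re}z>-b\}$, and $\ell$ is the line $\operatorname{Re}z=-b$, oriented upward. The function $\Psi$ below is a quenching function in the manner of Carleman [6].

**Lemma 6.2.** *Let $b>0$. There is a function $\Psi$, analytic on $\mathbb H\setminus I$ and continuous up to $\ell$ and up to each side of $I$, such that $\Psi(\bar z)=\overline{\Psi(z)}$ and*

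$$ck^{-1/2}\le|\Psi|\le1,\qquad|\Psi|\le Ck^{-1/2}\text{ on }\ell,\qquad\Psi(\theta)=1,\qquad ch\le\Psi(0)\le Ch.$$

*Moreover, $Q=(\Psi+1/\Psi)/2$ extends analytically to $\mathbb H$, and $|Q|\le1$ on $I$.*

**Proof of Lemma 6.2.** By the Schwarz–Christoffel formula (Nehari [13]), $\Phi$ maps the open first quadrant conformally onto a rectangle $(0,\Phi(1))\times(0,\omega)$, with $\omega=\infty$ when $\kappa=0$. The imaginary axis goes to the left side. The intervals $[0,1]$, $[1,1/\kappa]$ and $[1/\kappa,\infty)$ go to the bottom, right and top sides, the last being absent when $\kappa=0$.

Choose $L\in[\frac12\log k,\frac12\log k+C]$, with $L\omega/\Phi(1)\in\pi\mathbb Z$ if $\kappa>0$. For $z\in\mathbb H$ with $\operatorname{Im}z>0$, put

$$\Psi(z)=\exp\left\{L\left(\frac{\Phi\big((z+b)/(\theta+b)\big)}{\Phi(1)}-1\right)\right\}.$$

This function is real on $(-b,\infty)\setminus I$, so it extends by reflection. Its modulus is $e^{-L}$ on $\ell$, is 1 on $I$, and lies between these values elsewhere. Also $\Psi(\theta)=1$ and, by (5.1), $\Psi(0)=e^{-2\gamma L}\asymp h$. On both sides of $I$ we have $Q=\operatorname{Re}\Psi\in[-1,1]$, so $Q$ extends across $I$. $\square$

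**Lemma 6.3.** *There is a continuously differentiable $w:[0,\infty)\to\mathbb R$ with*

$$|w(t)|+|w'(t)|\le CBe^{(1-b)t}$$

*and the following property. Let $\xi=w(\tau)\mathbf 1_{\{T\le\tau\}}$ in scheme (O) and $\xi=w(T)\mathbf 1_{\{T\le\tau\}}$ in scheme (D). Then, for $W\in I$,*

$$|\mathbb E[\xi\mid W]-1|\le Ch,\qquad\mathbb E[\xi^2\mid W]\le CB^2.$$

**Proof of Lemma 6.3.** If $b<0$, then $\theta>1$ and $B\asymp1$. The inverse probability weight $w(t)=e^t$ gives $\mathbb E[\xi\mid W]=1$ and $\mathbb E[\xi^2\mid W]=W/(W-1)\le C$.

Let $b>0$, and put $R(z)=Q(z)/(Q(0)(1+z)^3)$. By Lemma 6.2,

$$R(0)=1,\qquad|R|\le Ch\text{ on }I,\qquad|R(z)|\le CB|1+z|^{-3}\text{ on }\overline{\mathbb H}.$$

Define

$$w(t)=\frac1{2\pi\mathrm i}\int_\ell R(z)e^{(1+z)t}dz\ \text{ in (O)},\qquad w(t)=-\frac1{2\pi\mathrm i}\int_\ell\frac{R(z)}ze^{(1+z)t}dz\ \text{ in (D)}.$$

The function $w$ is real by symmetry. The bounds on $w$ and $w'$ follow by absolute integration, and Plancherel's theorem gives

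$$\int_0^\infty w(t)^2e^{-2(1-b)t}dt\le CB^2. \tag{6.1}$$

To compute $\int_0^\infty w(t)e^{-(1+x)t}dt$ for $x\ge0$, exchange the integrals and close the contour to the right. The result is $R(x)$ in scheme (O) and, for $x>0$, $(1-R(x))/x$ in scheme (D). Now $\mathbb E[\xi\mid W]$ equals, respectively,

$$\int_0^\infty w(t)(1-e^{-Wt})e^{-t}dt\qquad\text{and}\qquad\int_0^\infty w(t)We^{-Wt}e^{-t}dt.$$

In both cases it is $1-R(W)$, which proves the first inequality.

In scheme (O), the second inequality follows directly from (6.1). In scheme (D), split $\int w(t)^2We^{-(W+1)t}dt$ at $t=1/\theta$. Below this point, $|w|\le CB$. Above it, $We^{-Wt}\le\theta e^{-\theta t}$, and (6.1) applies because $2(1-b)=1+\theta$. $\square$

**Lemma 6.4.** *There are a probability measure $\nu$ on $I$, not depending on $n$, and a function $\chi:I\to[-1,1]$ with the following properties. Put*

$$f(t)=\int xe^{-xt}\nu(dx),\qquad g(t)=\int\chi(x)xe^{-xt}\nu(dx).$$

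*Then $ce^{-\theta t}\le f(t)\le Ce^{-\theta t}$ and, for large $n$,*

$$ch\le\int\chi\,d\nu\le Ch,\qquad\sup_{[0,1]}|g|\le\frac C{\sqrt k},\qquad\int_0^\infty g(t)^2e^{-2bt}dt\le\frac Ck.$$

**Proof of Lemma 6.4.** Let $\nu$ give mass $1/2$ to $\theta$ and spread the remaining mass over $I$ with density $c_0x^{-1}(1+x)^{-2}$. The atom gives the lower bound on $f$, and the finiteness of $\int x\,d\nu$ gives the upper bound.

If $b<0$, take $\chi=h$. Then $g=hf$ and $h^2\asymp1/k$, and the claims follow from $2\theta+2b=1+\theta>0$.

If $b>0$, take $\chi(x)=\operatorname{Im}\Psi(x+\mathrm i0)$, which vanishes at the atom. The jump of $\Psi$ across $I$ is $2\mathrm i\chi$. Apply the residue theorem on $\mathbb H\setminus I$ to $\Psi(z)(1+z)^{-2}$ multiplied first by $e^{-zt}$, then by $1/z$. The arcs at infinity do not contribute, and we obtain

$$g(t)=\frac{c_0}{2\mathrm i}\int_\ell\frac{\Psi(z)e^{-zt}}{(1+z)^2}dz,\qquad\int\chi\,d\nu=\pi c_0\Psi(0)+\frac{c_0}{2\mathrm i}\int_\ell\frac{\Psi(z)}{z(1+z)^2}dz.$$

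Since $|\Psi|\le Ck^{-1/2}$ on $\ell$, the first formula and Plancherel's theorem give both bounds on $g$. The last integral is $O(k^{-1/2})$, which is $o(h)$ because $\gamma<1/2$. $\square$

The final lemma is a standard covering bound (compare Györfi et al. [9, Chapter 6] and [4, Lemma 6.6]).

**Lemma 6.5.** *Let $\mathbf Z,\mathbf Z_1,\dots,\mathbf Z_n$ be independent and identically distributed on the unit sphere of $\mathbb R^m$, $m\ge3$. The distance $r_k$ from $\mathbf Z$ to its $k$th nearest neighbor satisfies $\mathbb Er_k\le C(k/n)^{1/(m-1)}$.*

**Proof of Lemma 6.5.** For $0<r\le2$, partition the sphere into at most $Cr^{1-m}$ cells of diameter at most $r$. At most $Ckr^{1-m}$ of the $n+1$ points lie in cells containing $k$ points or fewer. By exchangeability, $\mathbb P(r_k>r)\le\min(1,Ckr^{1-m}/n)$. Integrating over $r$ gives the result. $\square$
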